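# Neural-based Matrix Inversion at Optimal Size: $\Theta(n^2)$ Weights per Bit in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks cannot approximate the matrix inverse near singular matrices, but they can do so on any bounded set that stays away from them. How large such a network must be has remained open. Known constructions imitate a matrix multiplication algorithm and inherit its exponent. We show that this cost is avoidable. A ReLU network with skip connections and $O(n^2(\log(\kappa/\epsilon)+\log^2 n))$ nonzero weights inverts **every** $n\times n$ matrix with singular values in $[1/\kappa,1]$ to within $\epsilon$. Conversely, any ReLU network that does so has $\Omega(n^2\log(\kappa/\epsilon))$ neurons. The worst-case exponent of neural matrix inversion is therefore exactly $2$, and the bounds agree up to a constant once $\log(\kappa/\epsilon)\ge\log^2 n$. If sine neurons are also allowed, a layered network attains nearly quadratic size and polylogarithmic depth together. The networks use exact real arithmetic. The main step is a continuous way to pack a row of a matrix product into one real number and recover it, with no exceptional inputs.

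## 1 Introduction

Neural networks are now common surrogates for numerical algorithms, and their analysis often rests on a network that inverts a matrix. The complexity bounds of Kutyniok et al. (2022) for parametric partial differential equations are a leading example. Such a component should be accurate on every admissible input, because the matrices in an application may lie on a set of measure zero.

Ji et al. (2025) studied when an end-to-end inversion network can exist. They showed that a broad class of networks must fail near singular matrices, and proposed removing a neighborhood of those matrices from the data. On a small box in the remaining region, they showed that $2n^2$ hidden units reproduce the linear approximation of the inverse. They left open the cost of covering the whole region to a prescribed accuracy.

Existing upper bounds come from simulating arithmetic algorithms, with one multiplication subnetwork (Yarotsky, 2017) for each scalar product. Apart from logarithms and factors depending on conditioning and accuracy, Kutyniok et al. (2022) obtain size $n^3$, and Romera and Bárcena-Petisco (2025) obtain $n^{\log_2 7}$. In general this method gives $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. A recent preprint gives $\omega\le 9/4$ (OpenAI, 2026). Dörich et al. (2026) obtain smaller networks for a sparse system with one right-hand side, at a cost polynomial in the condition number.

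We consider the following question: *How many weights does a network need in order to invert all bounded matrices at a given distance from the singular ones?* The answer is essentially a constant number per matrix entry and per bit of accuracy, whatever the value of $\omega$.

Our starting point is classical. Integer matrices can be multiplied with few operations by packing many entries into one long number (Pan, 1984; Lürwer-Brüggemeier and Ziegler, 2008), and ReLU networks can extract the digits of such a number (Bartlett et al., 1998, 2019). Real inputs must first be rounded, however, and a continuous network cannot round everywhere. One entry caught between two integers corrupts the digits below it. The usual remedy is to run copies on several grids and take a median (Lu et al., 2021; Siegel, 2023). For matrices, this needs more than $n^2$ copies.

We instead allow the digits to be non-integers, and round each input entry differently for each output entry. Among the $n^3$ terms of a matrix product, at most $2n^2$ are then non-integers. A sorting network finds these terms and computes every output digit modulo one, which is enough to unpack the long numbers exactly.

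Our contributions are:

- We prove that ReLU networks multiply and invert matrices **uniformly** with $n^2$ weights, up to logarithmic factors (Theorems 4.6 and 4.8).
- We give a lower bound that determines the optimal size up to a constant whenever $\log(\kappa/\epsilon)\ge\log^2 n$, and up to $O(\log^2 n)$ otherwise (Theorem 3.2).
- We show that layered networks with ReLU and sine neurons achieve nearly optimal size in polylogarithmic depth (Theorem 4.10).

## 2 ReLU Networks and Continuous Rounding

This section fixes the model and collects the elementary operations used later.

We write $\|\cdot\|$ for the spectral norm and $\log$ for the base-two logarithm. All implied constants are absolute. The dataset is
$$M_\kappa=\{A\in\mathbb R^{n\times n}:\text{ all singular values of }A\text{ lie in }[1/\kappa,1]\}.$$
The smallest singular value is the distance to the singular matrices. Thus $M_\kappa$ is the feasible region of Ji et al. (2025), intersected with the unit ball.

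A network $F$ is an *$\epsilon$-inverter* if
$$\|F(A)-A^{-1}\|\le\epsilon\qquad\text{for all }A\in M_\kappa .$$
This bounds every moment of the error under every distribution on $M_\kappa$. Throughout, $\kappa\ge3$ and $0<\epsilon\le10^{-3}$.

### 2.1 ReLU Networks

**Definition 2.1.** A *ReLU network* is a directed acyclic graph of inputs and neurons. Each neuron applies either ReLU or the identity to an affine function of earlier nodes. The *size* is the number of neurons plus the number of nonzero weights. The *depth* is the length of a longest path. A network is *layered* if all edges join consecutive layers.

This is the model of Yarotsky (2017) and Bartlett et al. (2019), in which skip connections are allowed. Identity neurons are a convenience, since $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$.

The functions $\min$, $\max$, $|\cdot|$ and $\operatorname{clip}(x)=\min(1,\max(0,x))$ have constant size. For $\tau\in[0,1]$, so do
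$$\operatorname{gate}(\tau,y)=\max(-H\tau,\min(H\tau,y)),\qquad 
\operatorname{sel}(\tau;x,y)=y+\operatorname{gate}(\tau,x-y).$$
All our networks have compact input domains. We choose the constants $H$ in topological order, so that each bounds the absolute value of the second argument of its gate. Then $\operatorname{gate}(\tau,y)=\theta y$ for some $\theta\in[0,1]$, with $\theta=\tau$ when $\tau\in\{0,1\}$. Hence $\operatorname{sel}(\tau;x,y)$ is a convex combination of $x$ and $y$. It equals $x$ at $\tau=1$ and $y$ at $\tau=0$.

Some subnetworks are correct only under a condition, such as an argument being an integer. When the condition fails, they still return bounded values, which a gate can discard.

### 2.2 Rounding with Two Charts

Let $\Delta(x)$ be the distance from $x$ to $\mathbb Z$. Define the continuous $1$-periodic functions
$$\begin{aligned}
s_0(x)&=\max\Big(-\Delta(x),\ \min\big(\Delta(x),\,2\Delta(x+\tfrac14)-2\Delta(x-\tfrac14)\big)\Big),\\
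s_1(x)&=\min\big(10\Delta(x),\ \tfrac12+s_0(x-\tfrac12)\big),\\
\sigma(x)&=\operatorname{clip}(3-10\Delta(x)).
\end{aligned}$$
Put $m_e(x)=x-s_e(x)$ for $e=0,1$.

**Definition 2.2.** A *rounding* of $x$ is an integer within $4/5$ of $x$. Chart $0$ is *active* at $x$ if $\sigma(x)>0$, and chart $1$ is active if $\sigma(x)<1$. The *phase code* of $x$ is $\Phi(x)=(\sigma(x),s_0(x),s_1(x))$.

The phase code depends only on $x$ modulo one.

**Lemma 2.3.** *If $\Delta(x)\le2/5$, then $m_0(x)$ is the integer nearest to $x$. If $\Delta(x)\ge1/10$, then $m_1(x)=\lfloor x\rfloor$. In particular, $m_e(x)$ is a rounding of $x$ whenever chart $e$ is active. For all $x$ and $e$, we have $|s_e(x)|\le\min(1,10\Delta(x))$.*

**Lemma 2.4.** *Each of the following is computed exactly with size and depth $O(b)$:*

1. *$\Delta(x)$, $\Phi(x)$, $m_0(x)$ and $m_1(x)$, for $|x|\le2^b$;*
2. *the binary digits of $\lfloor x/y\rfloor$, for integers $0\le x<2^b$ and $1\le y<2^b$;*
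3. *$qy$, for an integer $|q|<2^b$ and a real $y$ in any fixed bounded range;*
4. *$\eta^Jy$, for a fixed $\eta\in(0,1)$, an integer $0\le J<2^b$ and such a $y$.*

Both lemmas are proved in Appendix A.1. The costs in parts 3 and 4 do not depend on the precision of $y$.

**Lemma 2.5 (Gluing).** *Suppose that a computation with an auxiliary input $m$ returns a number $f(m)$ within $\delta\ge0$ of a target whenever $m$ is a rounding of $x$. Then*
$$\operatorname{sel}\big(\sigma(x);f(m_0(x)),f(m_1(x))\big)$$
*is within $\delta$ of the target.*

*Proof.* It is a convex combination of the values returned by the active charts. ∎

## 3 Why can't: Limits on Small Networks

This section gives two obstructions.

- Subsection 3.1 bounds the size of every inverter from below.
- Subsection 3.2 explains why repeating a rounded computation cannot reach that bound.

### 3.1 A Lower Bound on Size

We count linear regions, following Telgarsky (2016), Yarotsky (2017) and Safran and Shamir (2017). The inverse is curved in every symmetric direction, so we can count in dimension $d=n(n+1)/2$. Let $\mathcal B$ be the set of symmetric matrices $S$ with $\|S-2I\|\le1$.

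**Lemma 3.1.** *If an affine map is within $\delta$ of the inverse on a convex subset of $\mathcal B$, then that subset has diameter at most $\sqrt{216\delta}$.*

*Proof.* Let $S\pm U$ lie in the subset, and put $E=S^{-1/2}US^{-1/2}$. Then $\|E\|<1$, and
$$(S+U)^{-1}+(S-U)^{-1}-2S^{-1}=2S^{-1/2}E^2(I-E^2)^{-1}S^{-1/2}\succeq2S^{-1}US^{-1}US^{-1}.$$
The left side has norm at most $4\delta$. The right side has norm $2\|S^{-1/2}US^{-1}\|^2\ge2\|U\|^2/27$. Hence $\|2U\|^2\le216\delta$. ∎

**Theorem 3.2 (Size Lower Bound).** *An $\epsilon$-inverter with $N$ ReLU neurons satisfies*
$$N\ge\frac{n(n+1)}4\log\frac{\kappa}{216\epsilon}.$$

*Proof.* The map $S\mapsto F(S/\kappa)/\kappa$ is within $\delta=\epsilon/\kappa$ of the inverse on $\mathcal B$. The activation patterns divide $\mathcal B$ into at most $2^N$ convex sets, and the map is affine on each. By Lemma 3.1, each set lies in a spectral-norm ball of radius $\sqrt{216\delta}$. Since $\mathcal B$ is a ball of radius one in dimension $d$, comparing volumes gives $2^N(216\delta)^{d/2}\ge1$. ∎

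### 3.2 The Cost of Rounding All Entries

Lebesgue's covering theorem states the following (Hurewicz and Wallman, 1941). If finitely many closed sets cover $[0,1]^d$ and none meets two opposite faces, then some point belongs to $d+1$ of them. It has an immediate consequence for rounding in any dimension $d$.

**Lemma 3.3.** *Let $f_1,\dots,f_p:[0,1]^d\to\mathbb R^d$ be continuous, with $\|f_a(x)-x\|_\infty<1/2$, and let $\Gamma$ be a finite set. If every $x$ has $f_a(x)\in\Gamma$ for some $a$, then $p\ge d+1$.*

*Proof.* Apply the covering theorem to the sets $f_a^{-1}(g)$ with $g\in\Gamma$. Sets with the same $a$ are disjoint. ∎

To be sure that one copy of a matrix is fully rounded, a network therefore needs more than $n^2$ copies. Our construction never relies on such a copy.

## 4 Where can: Every Matrix Away from the Singular Set

We now match the lower bound. The section proceeds as follows.

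- Subsection 4.1 defines a piecewise linear approximation of the matrix product.
- Subsection 4.2 shows how a network can move data to addresses that depend on its input.
- Subsection 4.3 computes the approximation exactly, at nearly quadratic size.
- Subsections 4.4 and 4.5 deduce the inversion theorems.

### 4.1 Staggered Rounding

Let $n\ge2$ be a power of two, and let $R\ge1$ be an integer. Set $b=\lceil\log(nR)\rceil$. The indices $i,j,k$ range over $0,\dots,n-1$.

Let $\rho$ be the continuous staircase that equals $q$ on $[qn+\frac18,(q+1)n-\frac18]$ for every integer $q$, and is affine between these intervals. Let $\operatorname{sq}$ be the piecewise linear interpolant of $x^2$ at the integers. As in Yarotsky (2017), put
$$\mu(u,v)=\tfrac12\big(\operatorname{sq}(u+v)-\operatorname{sq}(u)-\operatorname{sq}(v)\big).$$

For $A,B\in[0,1]^{n\times n}$, set $X=nRA$ and $Y=nRB$, and define
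$$u_{ijk}=\rho(X_{ik}+j),\qquad v_{ijk}=\rho(Y_{kj}+i),\qquad z_{ij}=\sum_k\mu(u_{ijk},v_{ijk}).\tag{1}$$
Thus the rounding of $RA_{ik}$ depends on the output column, and that of $RB_{kj}$ on the output row.

**Lemma 4.1.**

1. *Let $m$ be a rounding of $x\ge0$. Put $q=\lceil m/n\rceil$ and $J=qn-m\in\{0,\dots,n-1\}$. Then $\rho(x+J)\in[q-1,q]$, and*
$$\rho(x+j)=q-1\quad(0\le j<J),\qquad\rho(x+j)=q\quad(J<j<n).$$
*If $\Delta(x)\ge1/8$, then $\rho(x+j)$ is an integer for every $j$.*
2. *If $u$ or $v$ is an integer, then $\mu(u,v)=uv$.*
3. *We have $|u_{ijk}|,|v_{ijk}|\le R+1$, $\ |z_{ij}|\le5nR^2$, and $|z_{ij}-R^2(AB)_{ij}|\le4nR$.*
4. *On the ranges occurring in (1), $\rho$ and $\mu$ are computed exactly with size and depth $O(b)$.*

The proof is in Appendix A.2. We call $J$ the *exceptional index*.

**Example 1: One non-integer per entry.** Let $n=4$. The values $\rho(x+j)$ are $(1,1,1,2)$ at $x=5.5$, then $(1,1,\frac32,2)$ at $x=6$, and $(1,1,2,2)$ at $x=6.5$. They change one at a time.

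We pack row $i$ of $(z_{ij})$ into the *word*
$$w_i=\sum_j\eta^jz_{ij},\qquad\text{where }\beta=80nR^2\text{ and }\eta=1/\beta .$$

**Example 2: Non-integer digits.** In base $100$, the word $3.57$ could have digits $(3.5,7)$ or $(3.52,5)$. Suppose we know that the first digit is $0.5$ modulo one. Subtracting $0.5$ leaves $3.07$, whose offset from the nearest integer is exactly the tail $0.07$.

Our task is therefore to compute the $n$ words and the $n^2$ phase codes $\Phi(z_{ij})$ without visiting all $n^3$ triples.

### 4.2 Continuous Routing

A *source* is a pair $(x_a,y_a)$ of real numbers, called its *key* and *value*. A list of sources defines the step function
$$S(t)=\sum_{a:\,x_a\le t}y_a .$$

**Lemma 4.2 (Routing).** *Fix $\gamma>0$ and $N\ge2$. On any compact domain, there is a network of size $O(N\log N)$ and depth $O(\log N)$ with the following property. It takes $N$ sources and $N$ queries $t_1,\dots,t_N$. Its output number $c$ equals $S(t_c)$ whenever no source of nonzero value has its key within $\gamma$ of $t_c$.*

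The proof is in Appendix A.3. Routing by sorting is standard in parallel computing (Nassimi and Sahni, 1981). Related tools include exact ReLU sorting (Siegel, 2023; Huybrechs, 2025), soft comparators (Petersen et al., 2021), and circuits that sort metastable signals (Bund et al., 2020). What we need here is that a valid query is answered exactly, whatever the ties among keys and whatever the other queries are.

One special case is *table lookup*. For a table $(T_\ell)$, use the sources $(\ell-\frac12,T_\ell-T_{\ell-1})$, with $T_{-1}=0$ and $\gamma=1/4$. Every query equal to a table index $\ell$ then receives $T_\ell$.

The next lemma reads a step function modulo one, even when keys may lie anywhere in the interval being read.

**Lemma 4.3 (Reading Modulo One).** *Let $N\ge2$ and $L\le N$. Suppose that $N$ sources have values in $[-2,2]$, and that there are real numbers $\zeta_0,\dots,\zeta_{L-1}$ with*
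$$S(t)\equiv\zeta_\ell\pmod 1\qquad\text{for all }t\in I_\ell:=[\ell+\tfrac15,\ell+\tfrac3{10}].$$
*A network of size $O(N\log N)$ and depth $O(\log N)$ computes all $\Phi(\zeta_\ell)$ exactly from the sources.*

The proof is in Appendix A.4.

### 4.3 Matrix Multiplication

**Lemma 4.4 (Words).** *A network of size $O(n^2(b+\log^2n))$ and depth $O(b)$ computes all the words $w_i$ exactly.*

*Proof.* Write $w_i=\sum_kw_{ik}$, where
$$w_{ik}=\sum_j\eta^j\mu(u_{ijk},v_{ijk}),\qquad\text{and put}\qquad T_{ik}(J)=\sum_{j<J}\eta^jv_{ijk}.$$
Let $q$ and $J$ come from any rounding of $X_{ik}$. Parts 1 and 2 of Lemma 4.1 give
$$w_{ik}=q\,T_{ik}(n)-T_{ik}(J)+\eta^J\big(\mu(u_{iJk},v_{iJk})-q\,v_{iJk}\big).\tag{2}$$
We evaluate (2) for all pairs $(i,k)$ together.

*Step 1: six sources for each entry of $B$.* Fix $(k,j)$ and write $y=Y_{kj}$. We construct sources whose step function equals $v_{ijk}$ on $[i,i+1)$ and vanishes outside $[0,n)$. Those of nonzero value will have integer keys.

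Begin with $(0,\rho(y))$ and $(n,-\rho(y+n-1))$. It remains to supply the increments
$$d_i=\rho(y+i)-\rho(y+i-1)\in[0,1],\qquad1\le i\le n-1 .$$
For $e=0,1$, compute the exceptional index $J_e$ from $m_e(y)$. If chart $e$ is active, then $d_i=0$ unless $i\in\{J_e,J_e+1\}$.

For each $e$ and each of these two keys $i$, compute
$$d=\operatorname{clip}\big(\min\{\rho(y+i)-\rho(y+i-1),\ i,\ n-i\}\big).$$
This number always lies in $[0,1]$. For an active chart it equals $d_i$ when $1\le i\le n-1$, and is zero when $i\in\{0,n\}$. Emit a source with key $i$ and value
$$\min(d,\sigma(y))\quad\text{if }e=0,\qquad\qquad d-\min(d,\sigma(y))\quad\text{if }e=1 .$$
An inactive chart emits only zero values. Whether one chart or both are active, the values at each interior key $i$ sum to $d_i$.

*Step 2: partial sums.* We use a dyadic decomposition, as in range searching (Bentley, 1980). For each $h=0,\dots,\log n$, form one list from all the sources of Step 1. In this list, multiply the values belonging to $(k,j)$ by $\eta^j$, and shift their keys by $n(kn+\lfloor j/2^h\rfloor)$. These are fixed affine operations.

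For an integer $0\le a<n/2^h$, Lemma 4.2 with $\gamma=1/4$ answers the query $n(kn+a)+i+\frac12$ with exactly
$$V_{ik}(h,a)=\sum_{j:\,\lfloor j/2^h\rfloor=a}\eta^jv_{ijk}.$$
If $c_h$ are the binary digits of $J$, then
$$T_{ik}(J)=\sum_{h:\,c_h=1}V_{ik}\big(h,\lfloor J/2^h\rfloor-1\big),\qquad T_{ik}(n)=V_{ik}(\log n,0).$$
The quotients are obtained from $\lfloor J/2^h\rfloor=2\lfloor J/2^{h+1}\rfloor+c_h$, and gates discard the answers with $c_h=0$. Each list has $O(n^2)$ sources and queries, so this step has size $O(n^2\log^2n)$. The lists are processed in parallel.

*Step 3: assembly.* One batch of table lookups fetches $Y_{kJ}$ for all $(i,k)$. The rest of (2) costs $O(b)$ per pair, by Lemmas 2.4 and 4.1. We run Steps 2 and 3 for both charts of every $X_{ik}$. Queries from inactive charts do not affect the answers to valid ones. Lemma 2.5 with $\delta=0$ therefore gives each $w_{ik}$ exactly. Finally, sum over $k$. ∎

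**Lemma 4.5 (Phases).** *A network of size $O(n^2b)$ and depth $O(b)$ computes all $\Phi(z_{ij})$ exactly.*

*Proof.* For a triple $(i,j,k)$, abbreviate $u=u_{ijk}$, $v=v_{ijk}$, $\mu=\mu(u,v)$ and $\ell=ni+j$. To a pair of numbers $(p_0,p_1)$, associate the three sources
$$(\ell,\ p_1),\qquad(\ell+\Delta(\mu),\ p_0-p_1),\qquad(\ell+\tfrac12,\ -p_0).\tag{3}$$
Their step function is $p_1$ on $[\ell,\ell+\Delta(\mu))$, is $p_0$ on $[\ell+\Delta(\mu),\ell+\frac12)$, and is zero elsewhere.

Take $p_e=s_e(\mu)$, and let $t\in I_\ell$. If $t<\ell+\Delta(\mu)$, then $\Delta(\mu)>1/5$, so $p_1\equiv\mu\pmod1$. Otherwise $\Delta(\mu)\le3/10$, so $p_0\equiv\mu\pmod1$. Hence the step function $S$ of all $3n^3$ sources satisfies
$$S(t)\equiv z_{ij}\pmod1\qquad\text{on }I_{ni+j}.$$

We now produce the same $S$ from only $6n^2$ sources. Split $p_e=p'_e+p''_e$, where
$$p'_e=\max\big(-c\Delta(u),\min(c\Delta(u),p_e)\big),\qquad c=10(R+1).$$
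Both parts have absolute value at most one. If $u$ is an integer, then $p'_e=0$. If $v$ is an integer, then
$$|p_e|\le10\Delta(uv)\le10|v|\Delta(u)\le c\Delta(u),$$
so $p''_e=0$. The values in (3) are linear in $(p_0,p_1)$, so the two parts may be emitted separately.

For fixed $(i,k)$, only the exceptional index can have $p'\ne0$. Compute $J$ from $m_0(X_{ik})$ and look up $Y_{kJ}$. Form the sources (3) for the part $p'$ of the triple $(i,J,k)$, and gate their values by $\sigma(X_{ik})$. There are three cases.

- If $\sigma(X_{ik})=1$, the computation is valid and the gates change nothing.
- If $0<\sigma(X_{ik})<1$, the computation is valid and $\Delta(X_{ik})>1/5$. All $u_{ijk}$ are then integers, so the required and emitted values are zero.
- If $\sigma(X_{ik})=0$, the required values are again zero, and the gates emit zero.

Thus three sources per pair $(i,k)$ account for all the parts $p'$. In the same way, three sources per pair $(k,j)$ account for all the parts $p''$. For these, we take the exceptional index $i$ of $Y_{kj}$, look up $X_{ik}$, and gate by $\sigma(Y_{kj})$.

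Lemma 4.3, with $N=6n^2$ and $L=n^2$, completes the proof. ∎

**Theorem 4.6 (Uniform Multiplication).** *Let $n\ge1$, $K\ge2$ and $0<\delta\le1$. There is a ReLU network of size*
$$O\big(n^2(\log(K/\delta)+\log^2n)\big)$$
*and depth $O(n\log(nK/\delta))$ whose output is within $\delta$ of $AB$ for all $A,B\in[-K,K]^{n\times n}$.*

*Proof.* After padding with zeros, we may assume that $n\ge2$ is a power of two. First let $A,B\in[0,1]^{n\times n}$, and compute the words and phase codes by Lemmas 4.4 and 4.5.

Fix $i$, and define
$$t_j=\sum_{j'\ge j}\eta^{j'-j}z_{ij'},\qquad r_j=t_j-z_{ij}.$$
Then $t_0=w_i$, $\ t_{j+1}=\beta r_j$ and $|t_j|\le10nR^2$, so $|r_j|\le1/8$.

If chart $e$ is active at $z_{ij}$, then $t_j-s_e(z_{ij})$ is an integer plus $r_j$. By Lemma 2.3,
$$r_j=\operatorname{sel}\Big(\sigma(z_{ij});\ s_0\big(t_j-s_0(z_{ij})\big),\ s_0\big(t_j-s_1(z_{ij})\big)\Big).\tag{4}$$
This formula uses only $t_j$ and $\Phi(z_{ij})$, and has size $O(b)$. It yields both $z_{ij}=t_j-r_j$ and $t_{j+1}$. Applying it successively in each row recovers every $z_{ij}$ exactly, with additional size $O(n^2b)$ and depth $O(nb)$. By Lemma 4.1, $z_{ij}/R^2$ is within $4n/R$ of $(AB)_{ij}$.

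For general inputs, write $A=K(2A'-\mathbf 1\mathbf 1^\top)$ and $B=K(2B'-\mathbf 1\mathbf 1^\top)$, where $A',B'\in[0,1]^{n\times n}$. The difference $AB-4K^2A'B'$ is computed exactly from row and column sums, with size $O(n^2)$. The spectral-norm error is at most $16K^2n^2/R$. Choose $R=\lceil16K^2n^2/\delta\rceil$. ∎

### 4.4 Matrix Inversion

Theorem 4.6 has no exceptional inputs, so its networks can be composed freely. We apply them in the block recursion of Strassen (1969). This recursion loses precision at each level (Demmel et al., 2007), but the total number of entries halves at each level, which pays for the extra bits.

**Lemma 4.7.** *Let $n$ be a power of two, $K\ge2$ and $0<\delta\le1$. A ReLU network of size $O(n^2(\log(K/\delta)+\log^2n))$ computes $S^{-1}$ to within $\delta$ for every symmetric $S$ with $K^{-1}I\preceq S\preceq KI$.*

The proof is in Appendix A.5. We can now state the main result.

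**Theorem 4.8 (Optimal Size of Matrix Inversion).** *Let $W(n,\kappa,\epsilon)$ be the least size of a ReLU network that is an $\epsilon$-inverter on $M_\kappa$. There are absolute constants $c,C>0$ such that, for all $n\ge1$, $\kappa\ge3$ and $0<\epsilon\le10^{-3}$,*
$$c\,n^2\log\frac\kappa\epsilon\ \le\ W(n,\kappa,\epsilon)\ \le\ C\,n^2\Big(\log\frac\kappa\epsilon+\log^2n\Big).$$

*Proof.* The lower bound follows from Theorem 3.2, since $\kappa/\epsilon\ge3000$.

For the upper bound, pad $A$ with an identity block so that its order is a power of two. Put $\xi=\epsilon/(4\kappa^4)$. Compute $A^\top A$ to within $\xi$ and symmetrize the result. The matrix $\widehat S$ so obtained has spectrum in $[1/(2\kappa^2),2]$, and
$$\|\widehat S^{-1}-(A^\top A)^{-1}\|\le2\kappa^4\xi .$$
Invert $\widehat S$ to within $\xi$ by Lemma 4.7. Then multiply on the right by $A^\top$, again to within $\xi$. The result is within $(2\kappa^4+2)\xi\le\epsilon$ of $A^{-1}$. Each of the three subnetworks has the stated size. ∎

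Replacing $\epsilon$ by $\epsilon/n^2$ does not change the order of the upper bound. It therefore holds in all three entrywise norms used by Ji et al. (2025). It also holds for softplus, GELU and SiLU networks, because for each of these activations $\varphi$, the function $\varphi(\lambda x)/\lambda$ converges uniformly to ReLU as $\lambda\to\infty$.

### 4.5 Parallel Matrix Inversion

The only long sequential part of the multiplication network is the unpacking step (4). Periodic activations are known to speed up digit extraction (Yarotsky and Zhevnerchuk, 2020). They also do so for non-integer digits, because phase codes can be combined by a parallel prefix computation. A *ReLU–sine network* is defined as in Definition 2.1, with $\sin$ as an additional activation.

**Lemma 4.9.** *Theorem 4.6 holds for ReLU–sine networks with the same size bound and with depth $O(\log(K/\delta)+\log^2n)$.*

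The proof is in Appendix A.6.

**Theorem 4.10 (Parallel Inversion).** *Put*
$$\Lambda=\log(\kappa/\epsilon)+\log^2n,\qquad T=\big\lceil\log\big(\kappa^2\ln(2\kappa/\epsilon)\big)\big\rceil .$$
*There is a layered ReLU–sine $\epsilon$-inverter of depth $O(T\Lambda)$ and size $O(n^2T\Lambda^2)$.*

*Proof.* We use the iteration of Schulz (1933):
$$P_0=A^\top,\qquad P_{t+1}=2P_t-P_tAP_t .$$
It satisfies $I-P_tA=(I-A^\top A)^{2^t}$ and $I-AP_t=(I-AA^\top)^{2^t}$. Both residuals are positive semidefinite with norm at most one. It follows that $\|P_t\|\le\kappa$ and
$$\|P_T-A^{-1}\|\le\kappa\exp(-2^T/\kappa^2)\le\epsilon/2 .$$

Compute each product to within $\xi=\epsilon/(2\kappa3^T)$, using Lemma 4.9 with $K=2\kappa$. Let $e_t$ be the error in the computed iterate. A perturbation $U$ of $P_t$ changes the next iterate by
$$(I-P_tA)U+U(I-AP_t)-UAU .$$
While $e_t\le1$, all factors have norm at most $2\kappa$, and $e_{t+1}\le3e_t+2\kappa\xi$. By induction, $e_t\le(3^t-1)\kappa\xi\le\epsilon/2$ for $t\le T$.

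Since $\log(1/\xi)=O(\log(\kappa/\epsilon))$, one iteration has size $O(n^2\Lambda)$ and depth $O(\Lambda)$. We make it layered by copying its node values and $A$ through its layers, which gives size $O(n^2\Lambda^2)$. Concatenating $T$ iterations proves the theorem. ∎

## 5 Discussion and Conclusions

### 5.1 Limitations

First, these are approximation results in exact real arithmetic. A word holds $n$ digits in base $\beta$, so the construction does not give a nearly quadratic floating-point algorithm, and it implies no bound on $\omega$. We make no claim that training finds these weights.

Second, Theorem 4.8 uses skip connections, and its depth is linear in $n$ up to logarithmic factors. Theorem 4.10 removes both restrictions by adding sine neurons. Kutyniok et al. (2022) count weights in layered networks with ReLU alone, and we do not settle that model. Skip connections do not lower the exponents of the earlier constructions, which pay for every scalar product.

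Finally, our bounds differ by an additive $O(n^2\log^2n)$ term, and the sorting networks that we use have large constants.

### 5.2 Conclusions and Future Work

Ji et al. (2025) used order $n^2$ neurons to linearize the inverse near one matrix. Up to logarithmic factors, the same number suffices to invert every matrix in their feasible region. At high accuracy, the optimal cost is $\Theta(n^2)$ weights per bit, and the distance to the singular matrices enters only through its logarithm.

It remains to decide whether the $\log^2n$ term is necessary, and to find the best tradeoff between size and depth for ReLU alone. Staggered rounding may also give uniform guarantees for other high-dimensional problems in which bit extraction now requires an exceptional set.

## A Supplementary Proofs

### A.1 Proof of Lemmas 2.3 and 2.4

*Proof of Lemma 2.3.* The function $2\Delta(x+\frac14)-2\Delta(x-\frac14)$ is odd. It equals $4x$ on $[0,\frac14]$ and $2-4x$ on $[\frac14,\frac12]$, so it is at least $x$ on $[0,\frac25]$. Thus $s_0(x)=x$ for $|x|\le2/5$, and periodicity gives the claim about $m_0$.

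If $\Delta(x)\ge1/10$, then $\frac12+s_0(x-\frac12)$ is the fractional part of $x$, and $10\Delta(x)\ge1$. This gives the claim about $m_1$.

Chart $0$ is active exactly when $\Delta(x)<3/10$, and chart $1$ exactly when $\Delta(x)>1/5$. In either case the corresponding integer is within $4/5$ of $x$. The bounds on $s_e$ follow from $|s_0|\le\Delta\le1/2$. ∎

*Proof of Lemma 2.4.* These are standard folding and bit-extraction constructions (Telgarsky, 2016; Bartlett et al., 2019).

1. Replace $x$ by $|x|$, and then by $|x-2^t|$ for $t=b-1,\dots,0$. Each step preserves $\Delta$. The final value lies in $[0,1]$, where $\Delta(x)=\min(x,1-x)$. The other functions use a constant number of evaluations of $\Delta$, on a slightly larger range.
2. For $t=b-1,\dots,0$, set $c_t=\operatorname{clip}(x-2^ty+1)$ and replace $x$ by $x-\operatorname{gate}(c_t,2^ty)$. On integers, this is long division.
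3. Let $c_t$ be the binary digits of $q+2^b$. Then $qy=\sum_t2^t\operatorname{gate}(c_t,y)-2^by$.
4. For each binary digit $c_t$ of $J$, replace $y$ by $\operatorname{sel}(c_t;\eta^{2^t}y,y)$. ∎

### A.2 Proof of Lemma 4.1

*Part 1.* If $j<J$, then $(q-1)n+1\le m+j\le qn-1$. If $j>J$, then $qn+1\le m+j\le(q+1)n-1$. Since $|x-m|\le4/5<7/8$, the point $x+j$ lies on the stated plateau of $\rho$ in both cases. Also $|x+J-qn|\le4/5$, which gives $\rho(x+J)\in[q-1,q]$. Finally, $\rho$ takes non-integer values only at distance less than $1/8$ from an integer.

*Part 2.* We have $\operatorname{sq}(x)=x^2+\Delta(x)(1-\Delta(x))$. The last term is $1$-periodic, vanishes on the integers, and lies in $[0,\frac14]$. This proves the claim. It also shows that $|\mu(u,v)-uv|\le1/4$ for all $u,v$.

*Part 3.* The inequalities $x/n-1\le\rho(x)\le x/n$ hold on the plateaus, and hence everywhere by interpolation. They give $|u_{ijk}-RA_{ik}|\le1$ and $|v_{ijk}-RB_{kj}|\le1$. Therefore
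$$|\mu(u_{ijk},v_{ijk})-R^2A_{ik}B_{kj}|\le2R+1+\tfrac14\le4R .$$
Summing over $k$ gives both bounds on $z_{ij}$.

*Part 4.* For any rounding $m$ of $x$, with $q=\lceil m/n\rceil$, we have
$$\rho(x)=q-1+\operatorname{clip}\big(4(x-qn)+\tfrac12\big),\qquad\operatorname{sq}(x)=m(2x-m)+|x-m| .$$
The first formula is needed only for $x\ge0$. There $m\ge0$ and $q=\lfloor(m+n-1)/n\rfloor$. Now apply Lemmas 2.4 and 2.5. ∎

### A.3 Proof of Lemma 4.2

Ajtai et al. (1983) proved that $2N$ numbers can be sorted by a fixed network of $D=O(\log N)$ layers of disjoint comparators. Place the sources and queries on its input wires. Query $c$ has key $t_c$ and value zero. Put $\lambda=\gamma/(2D)$.

*Forward pass.* At a comparator with incoming pairs $(x,y)$ and $(x',y')$, compute
$$\tau=\operatorname{clip}\Big(\frac12+\frac{x'-x}{2\lambda}\Big),\qquad\tilde y=\operatorname{sel}(\tau;y,y').$$
The outgoing pairs are $(\min(x,x'),\tilde y)$ and $(\max(x,x'),y+y'-\tilde y)$. The keys are thus sorted exactly, say as $k_1\le\dots\le k_{2N}$. Compute the prefix sums of the final values by repeated doubling.

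*Backward pass.* Send the prefix sums back through the comparators, reusing the controls $\tau$. If the outgoing wires carry $g$ and $g'$, give the incoming wires $\operatorname{sel}(\tau;g,g')$ and $\operatorname{sel}(\tau;g',g)$, in that order. The answer to a query is the number that reaches its input wire. The total size is $O(N\log N)$ and the depth is $O(\log N)$.

*Correctness.* Fix an input. Each forward comparator acts on the values by a column-stochastic matrix, and each backward comparator acts by a row-stochastic matrix. These matrices depend on the input. If $|x-x'|\ge\lambda$, both can be taken to be the permutation that follows the keys. Otherwise, all four keys at the comparator are within $\lambda$ of one another. In either case, a nonzero matrix entry joins wires whose keys differ by at most $\lambda$.

Multiplying over the layers gives a column-stochastic matrix $P$ for the forward pass and a row-stochastic matrix $Q$ for the backward pass. They satisfy
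$$P_{pa}>0\ \Rightarrow\ |k_p-x_a|\le\gamma/2,\qquad Q_{cq}>0\ \Rightarrow\ |k_q-t_c|\le\gamma/2 .$$
The answer to query $c$ is
$$\sum_a\theta_{ca}y_a,\qquad\theta_{ca}=\sum_{p\le q}Q_{cq}P_{pa}.$$
If $x_a<t_c-\gamma$, then every pair with $Q_{cq}P_{pa}>0$ has $k_p<k_q$, so $\theta_{ca}=1$. If $x_a>t_c+\gamma$, then every such pair has $k_p>k_q$, so $\theta_{ca}=0$. All remaining sources have value zero by assumption. ∎

### A.4 Proof of Lemma 4.3

Truncate the keys to $[0,L]$. This leaves $S$ unchanged on $[0,L)$. Sort the keys together with the endpoints of all the intervals $I_\ell$. For the gap between sorted points number $r$ and $r+1$, let $t_r$ be its midpoint and $h_r$ its half-length.

Put $\gamma=1/(40(N+1))$. Each $I_\ell$ has length $1/10$ and contains at most $N$ keys, so it contains a gap with $h_r\ge2\gamma$. Define
$$f_r=\operatorname{clip}\Big(\gamma^{-1}\min\big\{h_r,\ \tfrac1{20}-\Delta(t_r-\tfrac14)\big\}-1\Big).$$
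Then $f_r=1$ for at least one gap in each $I_\ell$. Conversely, $f_r>0$ implies that $t_r$ lies in some $I_\ell$ and is farther than $\gamma$ from every key.

Query all the midpoints using Lemma 4.2, and call the answers $\widehat S_r$. If $f_r>0$ and $t_r\in I_\ell$, then
$$\widehat S_r=S(t_r)\equiv\zeta_\ell\pmod1,\qquad|\widehat S_r|\le2N,\qquad m_0(t_r)=\ell .$$

Let $g$ be one of the three coordinates of $\Phi$. It is $1$-periodic, with $|g|\le1$. It suffices to compute the numbers
$$c_\ell=\ell+\tfrac14\big(1+g(\zeta_\ell)\big)\in[\ell,\ell+\tfrac12],$$
which are nonnegative and increasing in $\ell$. At a cost of $O(\log N)$ per gap, compute
$$a_r=\operatorname{gate}\Big(f_r,\ m_0(t_r)+\tfrac14\big(1+g(\widehat S_r)\big)\Big).$$
If $t_r$ lies in none of the intervals, then $a_r=0$. If $t_r\in I_\ell$, then $0\le a_r\le c_\ell$, with $a_r=c_\ell$ for at least one such $r$. Consequently
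$$c_\ell=\max\{a_r:\ t_r\le\ell+\tfrac34\}.$$

Compute the prefix maxima $a_r^*=\max_{r'\le r}a_{r'}$ by repeated doubling, and set $a_0^*=0$. Form the sources $(t_r,a_r^*-a_{r-1}^*)$. Since the $t_r$ are nondecreasing, their step function equals $c_\ell$ at $\ell+\frac34$. Every source of nonzero value has its key in one of the intervals, and is therefore more than $1/4$ from all the points $\ell+\frac34$. A second application of Lemma 4.2 returns every $c_\ell$ exactly.

Each step has size $O(N\log N)$ and depth $O(\log N)$. ∎

### A.5 Proof of Lemma 4.7

*The scalar case.* Let $x\in[1/K,K]$ and $R=\lceil3K^2/\delta\rceil$. A rounding $m$ of $Rx$ satisfies $m\ge R/(2K)\ge1$. Therefore
$$\Big|\frac{\lfloor R^2/m\rfloor}R-\frac1x\Big|\le\frac1R+\frac{|Rx-m|}{mx}\le\frac{3K^2}R\le\delta .$$
Lemmas 2.4 and 2.5 give a network of size $O(\log(K/\delta))$.

*The recursive step.* Divide $S$ into blocks of order $n/2$, and write
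$$S=\begin{pmatrix}P&B\\B^\top&D\end{pmatrix},\qquad G=P^{-1}B,\qquad C=D-B^\top G,\qquad E=GC^{-1}.$$
Then
$$S^{-1}=\begin{pmatrix}P^{-1}+EG^\top&-E\\-E^\top&C^{-1}\end{pmatrix}.$$
The matrices $P$ and $C^{-1}$ are principal blocks of $S$ and $S^{-1}$, so $P$ and $C$ have spectra in $[1/K,K]$. Also $\|B\|\le K$, $\|G\|\le K^2$ and $\|E\|\le K^3$.

Put $\xi=\delta K^{-18}$. Perform the two inversions recursively with parameters $(2K,\xi)$, symmetrizing the computed $C$ before inverting it. Perform the four products by Theorem 4.6 with parameters $(K^4,\xi)$. Using $K\ge2$, the errors are bounded in turn as follows.

| Matrix | Error bound |
|---|---|
| $P^{-1}$ | $\xi$ |
| $G$ | $(K+1)\xi\le K^2\xi$ |
| $C$ | $(K^3+1)\xi\le K^4\xi$ |
| $C^{-1}$ | $(2K^6+1)\xi\le K^8\xi$ |
| $E$ | $(K^3+2K^{10}+1)\xi\le K^{12}\xi$ |
| $P^{-1}+EG^\top$ | $(2+K^5+2K^{14})\xi\le K^{16}\xi$ |

The error in $C$ is at most $1/(2K)$, so the computed $C$ has spectrum in $[1/(2K),2K]$. This justifies the second recursive call and the fourth row. All the errors are at most one, so every factor in a product has norm at most $K^4$. The error in the assembled matrix is at most $4K^{16}\xi\le\delta$.

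*The size.* Level $t$ of the recursion has $2^t$ problems of order $n/2^t$, with parameters
$$K_t=2^tK,\qquad\delta_t=\delta\prod_{s<t}K_s^{-18}.$$
Here $\log(K_t/\delta_t)=O\big((t+1)^2\log(K/\delta)\big)$. The total size is therefore at most a constant times
$$\sum_{t=0}^{\log n}\frac{n^2}{2^t}\Big((t+1)^2\log\frac K\delta+\log^2n\Big)=O\Big(n^2\Big(\log\frac K\delta+\log^2n\Big)\Big).\qquad∎$$

### A.6 Proof of Lemma 4.9

We first allow $\Delta$ itself as an activation, and then approximate it by sine and ReLU neurons.

*Parallel unpacking.* Let $a$ be a fixed integer. From $\Phi(x)$ and $\Phi(y)$, a constant number of neurons computes $\Phi(x+ay)$. Indeed,
$$\Phi\big(s_e(x)+a\,s_{e'}(y)\big)=\Phi(x+ay)$$
whenever chart $e$ is active at $x$ and chart $e'$ is active at $y$. We compute all four candidates and combine them by nested selections controlled by $\sigma(x)$ and $\sigma(y)$.

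Fix a row $i$, and set
$$\psi_j^{(0)}=z_{ij},\qquad\psi_j^{(h+1)}=\psi_j^{(h)}+\beta^{2^h}\psi_{j-2^h}^{(h)},$$
where terms with a negative index are zero. Since $\beta$ is an integer, $\log n$ rounds of the operation above compute the phase codes of all the numbers
$$\psi_j=\psi_j^{(\log n)}=\sum_{j'\le j}\beta^{j-j'}z_{ij'} .$$
In the notation of Theorem 4.6, we have $\beta^jw_i=\psi_j+r_j$. Formula (4), with $\beta^jw_i$ in place of $t_j$ and $\psi_j$ in place of $z_{ij}$, therefore gives all the $r_j$ at once. Then $z_{i0}=w_i-r_0$, and $z_{ij}=\beta r_{j-1}-r_j$ for $j\ge1$.

This unpacking has size $O(n^2\log n)$ and depth $O(\log n)$. It is the only part that uses $\Delta$ neurons. The whole multiplication network now has depth $O(b)$.

*Approximating $\Delta$.* Let $f(x)=x-\sin(2\pi x)/(2\pi)$. This function is odd and nondecreasing, commutes with integer translations, and preserves each interval $[q-\frac12,q+\frac12]$ with $q\in\mathbb Z$. On $[0,\frac25]$, it satisfies
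$$0\le f(x)\le\min\{\tfrac45x,\ 7x^3\}.$$
Given $p\ge2$, an iterate $f^{\circ t}$ with $t=O(\log p)$ therefore maps $[-\frac25,\frac25]$ into $[-2^{-p},2^{-p}]$.

The function $g(x)=|x-f^{\circ t}(x)|$ takes values in $[0,1]$, and is within $2^{-p}$ of $\Delta(x)$ whenever $\Delta(x)\le2/5$. Consider
$$\operatorname{sel}\Big(\operatorname{clip}\big(\tfrac12+\cos2\pi x\big);\ g(x),\ \tfrac12-g(x-\tfrac12)\Big),$$
with gate constant $H=2$. The first branch contributes only if $\Delta(x)<1/3$, and the second only if $\Delta(x)>1/6$. Since $\Delta(x)=\frac12-\Delta(x-\frac12)$, this expression is within $2^{-p}$ of $\Delta(x)$ on all of $\mathbb R$. It has size and depth $O(\log p)$.

*Choosing $p$.* Build the network with $\Delta$ neurons for accuracy $\delta/2$. Apart from the gate constants, its weights and biases have absolute value at most $2^{O(nb)}$. A gate never increases the absolute value of its second argument. As the depth is $O(b)$, all gate arguments are bounded by $2^{O(nb^2)}$, and we may choose the gate constants within the same bound.

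ReLU and $\Delta$ are $1$-Lipschitz. An error of $2^{-p}$ at each $\Delta$ neuron therefore changes the output by at most $2^{O(nb^3)-p}$. Some $p=O(nb^3)$ makes this at most $\delta/2$.

After the replacement, the unpacking has size $O(n^2\log n\log(nb))$ and depth $O(\log n\log(nb))$. Finally, $\log n\log(nb)=O(\log^2n+b)$ and $b=O(\log(nK/\delta))$, which gives the stated bounds. ∎
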